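# The band-edge problem for change-points in the spectral distribution

Claude

*Autonomous unpublished manuscript*

We consider the estimate of Lavielle and Ludeña (2000), which locates a known number of change-points from the energy of the periodogram in a band $[0,\lambda]$. The minimal segment length is taken proportional to the sample size $n$. The errors of location are known to be bounded in probability when the covariances decay like a power, and we determine how far this property extends. If the empirical covariances obey a strong law, the error at a change-point is bounded as soon as $\log^2|\mu-\lambda|$ is integrable for the spectral measures of the two adjacent segments. If these segments are independent and Gaussian, with atomless spectra and positive band energies, this condition is also necessary. For such segments we obtain the exact rate of convergence under a monotonicity condition at the band edge, and the worst rate when the covariances are $O(\log^{-b}u)$. The error is bounded throughout this class if and only if $b>2$. For logarithmic poles of order $1\le b\le2$ we find the limiting distribution of its logarithm. When $b=1$, the error is a random power of $n$.

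*Keywords:* change-points; ergodic Hilbert transform; integrated periodogram; long-range dependence; quadratic forms; rate of convergence

## 1. Introduction

The integrated periodogram is a classical tool for detecting a change in the spectrum of a time series: see Picard (1985) or Giraitis and Leipus (1992).

Lavielle and Ludeña (2000), referred to below as LL, built a segmentation method on the energy in a fixed frequency band. Their Theorem 4.1(i) gives errors of location $\hat t_j-t_j^*=O_P(1)$ when the covariances are $O(u^{-\alpha})$ for some $\alpha>0$. It also requires bounds on the fourth-order cumulants and on the covariances between segments. The same insensitivity to long memory holds for changes in the marginal distribution or in the mean (Lavielle 1999; Lavielle and Moulines 2000).

Later work on spectral changes gives rates for other statistics, under power-law or weak dependence: see Bardet and Kammoun (2007), Bardet and Guenaizi (2018) and Casini and Perron (2021). To our knowledge, no necessary condition on the dependence has been given for the estimate of LL.

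Since $\alpha$ may be arbitrarily small, one might expect ergodicity to be enough. We show that it is enough for almost every $\lambda$, but not for all. Let $\nu_j$ be the spectral measure of segment $j$. The relevant condition is

$$\int\log^2|\mu-\lambda|\,(\nu_j+\nu_{j+1})(d\mu)<\infty. \tag{1}$$

Together with a strong law for the empirical covariances, (1) implies $\hat t_j-t_j^*=O_P(1)$. This needs no fourth moment and no assumption on the dependence between segments.

Now let the two segments be independent and Gaussian, with atomless spectra and positive band energies. If (1) fails, we prove that $|\hat t_j-t_j^*|\to\infty$ in probability. If the spectral densities are positive and essentially increase towards $\lambda$, an explicit double integral determines the rate. Over the class of covariances that are $O(\log^{-b}u)$, and for $m_n\to\infty$ with $m_n=o(n)$, the answer is as follows.

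| Decay | $\hat t_j-t_j^*=o_P(m_n)$ throughout the class |
|---|---|
| $b>2$ | always |
| $b=2$ | if and only if $\log m_n\gg(\log\log n)^{1/2}$ |
| $1<b<2$ | if and only if $\log m_n\gg(\log n)^{(2-b)/b}$ |
| $0<b\le1$ | if and only if $\log(n/m_n)\ll(\log n)^b$ |

The extremal examples are pure changes of scale, and they satisfy every hypothesis of LL other than the power decay. Our lower bounds concern the estimate of LL and are not minimax bounds.

The cause is the sharp edge of the band. Moving a cut by $m$ points transfers energy across the edge, and the amount involves the sum $\sum_{u>m}X_ue^{-i\lambda u}/u$ over a whole segment. This is a one-sided ergodic Hilbert transform. Integrability of $\log^2$ is the known criterion for its convergence in $L^2$ (Gaposhkin 1996; Assani and Lin 2007; see Cuny 2009 for almost sure convergence). We also use the idea of Gaposhkin (1977) of comparing ergodic averages with the random spectral measure of a small interval. What is new here is the reduction of the contrast to these objects and the analysis of its maximizer.

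Section 2 gives an expansion of the contrast. Sections 3 and 4 deal with bounded and unbounded errors respectively.

## 2. Preliminary results on the band energy

### 2.1. The model and the estimate

Fix $0=\tau_0<\dots<\tau_K=1$, where $K\ge2$ is known. Let $t_j^*=[n\tau_j]$ and $T_j^*=(t_{j-1}^*,t_j^*]$; time intervals are sets of integers. We observe real centred variables $X_1,\dots,X_n$, whose law may depend on $n$. Fix $\lambda\in(0,\pi)$ and set

$$Q_\phi(T)=\frac1{2\pi}\int_{-\pi}^{\pi}\phi(\mu)\Big|\sum_{t\in T}X_te^{-it\mu}\Big|^2d\mu,\qquad Q=Q_{\mathbf 1_{[-\lambda,\lambda]}}.$$

Write $Z_t=X_te^{-i\lambda t}$. For disjoint $T,T'$ we have $Q(T\cup T')=Q(T)+Q(T')+2R(T,T')$, where

$$R(T,T')=\sum_{t\in T}\sum_{s\in T'}\frac{\sin\lambda(s-t)}{\pi(s-t)}X_tX_s=\frac1\pi\operatorname{Im}\sum_{t\in T}\sum_{s\in T'}\frac{Z_t\overline{Z_s}}{s-t}. \tag{2}$$

Fix $0<\Delta<\min_j(\tau_j-\tau_{j-1})$. The estimate $\hat{\mathbf t}$ is any maximizer of

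$$J(\mathbf t)=\sum_{k=1}^K\frac{Q((t_{k-1},t_k])^2}{t_k-t_{k-1}}$$

over the configurations with $t_0=0$, $t_K=n$ and $t_k-t_{k-1}\ge\Delta n$. This is the estimate of Theorem 4.1(i) of LL with $\Delta_n=\Delta n$, a choice which that theorem allows for every $\alpha$.

**Definition 1.** An array $e_n(m)$ is *negligible* if it is $O_P(1)$ for each fixed $m$ and, for every $\varepsilon>0$,

$$\lim_{M\to\infty}\limsup_{n\to\infty}P\Big(\max_{m\ge M}|e_n(m)|>\varepsilon\Big)=0.$$

In that case $\max_m|e_n(m)|=O_P(1)$, and $m^{-1}\max_{k\le m}k|e_n(k)|$ is also negligible. The following hypothesis is in force throughout the paper.

**Hypothesis 1.**

- (i) For $s,t\in T_j^*$, $EX_sX_t=\gamma_j(t-s)=\int e^{i(t-s)\mu}\nu_j(d\mu)$, where $\nu_j$ does not depend on $n$ and $\nu_j(\{\lambda\})=0$.
- (ii) The energies $F_j=\nu_j([-\lambda,\lambda])$ satisfy $F_j\ne F_{j+1}$.
- (iii) Let $I_m$ consist of the first $m$ points of $T_j^*$. For every $u\ge0$, the array $m^{-1}\sum_{t,t+u\in I_m}X_tX_{t+u}-\gamma_j(u)$ is negligible. The same holds for the last $m$ points.

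By Birkhoff's theorem, (iii) holds if each segment is a piece of a fixed strictly stationary ergodic sequence with finite variance.

### 2.2. A maximal inequality and uniform convergence

Below, $C$ and $c$ denote positive constants that depend only on the model. The first lemma is standard (see, for example, Wu 2007).

**Lemma 2.1.** *Let $p\ge1$. Suppose that every sum of $2^i$ consecutive terms of $Y_1,\dots,Y_N$ has $L^p$ norm at most $2^i\eta_i$. Then*

$$\Big\|2^{-l}\max_{k\le2^l\wedge N}\Big|\sum_{t\le k}Y_t\Big|\Big\|_p\le\sum_{i=0}^l2^{-(l-i)(1-1/p)}\eta_i.$$

**Remark.** Under Hypotheses 5 and 6 of LL, the covariances of $Y_t=X_tX_{t+u}-\gamma_j(u)$ decay like a power within each segment. For $p=2$ the bound is then summable in $l$. Their hypotheses therefore imply Hypothesis 1.

**Proof.** The interval $(0,k]$ is a union of dyadic blocks, at most one of each length. The maximum over the at most $2^{l-i}$ blocks of length $2^i$ has norm at most $2^{(l-i)/p}2^i\eta_i$. □

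**Lemma 2.2.** *Let $T$ range over the subintervals of $(t_j^*-m,t_j^*+m]\cap(0,n]$, for $m\le n$. The arrays*

$$\frac1m\max_T\Big|Q(T)-\sum_i|T\cap T_i^*|F_i\Big|\qquad\text{and}\qquad\alpha_m=\frac1m\max_T\Big|\sum_{t\in T}Z_t\Big|$$

*are negligible. Moreover, $\max_i|\hat t_i-t_i^*|=o_P(n)$.*

**Proof.** Let $\phi$ be a trigonometric polynomial. The difference $Q_\phi(T)-\sum_iQ_\phi(T\cap T_i^*)$ involves only a fixed finite set of products $X_sX_t$ near the change-points. Each $Q_\phi(T\cap T_i^*)$ is a finite linear combination of differences of the sums in Hypothesis 1(iii), over at most $m$ points. Hence

$$\frac1m\max_T\Big|Q_\phi(T)-\sum_i|T\cap T_i^*|\int\phi\,d\nu_i\Big|$$

is negligible.

Since $\pm\lambda$ are not atoms, $\mathbf 1_{[-\lambda,\lambda]}$ lies between two trigonometric polynomials that are arbitrarily close in $L^1(\sum_i\nu_i)$. As $Q_\phi$ is monotone in $\phi$, the first claim follows.

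For the second, take $\phi(\mu)=|h^{-1}\sum_{l=1}^he^{il(\mu-\lambda)}|^2$. Average $h$ translates of $Z\mathbf 1_T$, then apply the Cauchy–Schwarz inequality and Parseval's identity. This gives $|\sum_TZ_t|^2\le(|T|+h)Q_\phi(T)$, and $\int\phi\,d\nu_i\to0$ as $h\to\infty$.

Finally, let $F$ be the function on $(0,1]$ equal to $F_i$ on $(\tau_{i-1},\tau_i]$. The first claim with $m=n$ gives $J(\mathbf t)/n=\|\Pi F\|_2^2+o_P(1)$, uniformly in $\mathbf t$. Here $\Pi$ is the projection onto the step functions with cuts $\mathbf t/n$. This limit is continuous on the compact set of admissible cuts. By Hypothesis 1(ii), the true configuration is its only maximizer. □

### 2.3. The contrast near a change-point

From now on we fix $j$ and translate time so that $t_j^*=0$; the error of location is then $\hat t_j$. The signs $\sigma=-$ and $\sigma=+$ refer to segments $j$ and $j+1$, and $\delta=F_+-F_-$. With $N=[\Delta n]$, set

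$$Z_u^+=Z_u,\qquad Z_u^-=Z_{1-u},\qquad A_m^\sigma=\frac1m\sum_{u=1}^mZ_u^\sigma,\qquad H_m^\sigma=\sum_{u=m+1}^N\frac{Z_u^\sigma}u.$$

Choose integers $\bar n=o(n)$ such that $\bar n\ge n/\log n$ and $P(\max_i|\hat t_i-t_i^*|\le\bar n)\to1$. Any larger sequence that is $o(n)$ will also do. We work on this event.

Let $G(k)$ be the increase of $J$ when the $j$th cut moves from $0$ to $k$, the other cuts being those of $\hat{\mathbf t}$. Then $G(0)=0$ and, for large $n$, $\hat t_j$ maximizes $G$ on $[-\bar n,\bar n]$.

**Proposition 2.3.** *There exist $\hat F_\sigma=F_\sigma+o_P(1)$ and negligible arrays $e_n^\sigma$ such that, for $1\le m\le\bar n$,*

$$\frac{G(\sigma m)}m=-\delta^2+\frac{4\sigma}\pi\operatorname{Im}\Big\{\overline{A_m^\sigma}\big(\hat F_-H_m^-+\hat F_+H_m^+\big)\Big\}+e_n^\sigma(m). \tag{3}$$

**Proof.** Time reversal exchanges the two sides and conjugates $Z$, up to a constant phase. It is therefore enough to treat $\sigma=+$.

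Let $T_-=(\hat t_{j-1},0]$, $T_+=(0,\hat t_{j+1}]$ and $\hat F_\pm=Q(T_\pm)/|T_\pm|$. By Lemma 2.2, $\hat F_\pm\to F_\pm$ in probability. With $M=(0,m]$, define $x$ and $y$ by

$$mx=Q(M)+2R(T_-,M),\qquad my=Q(M)+2R(M,T_+\setminus M).$$

Moving the cut adds $mx$ to the energy on the left and removes $my$ from the energy on the right. Thus

$$\frac{G(m)}m=2\hat F_-x-\hat F_-^2-2\hat F_+y+\hat F_+^2+\frac{m(x-\hat F_-)^2}{|T_-|+m}+\frac{m(y-\hat F_+)^2}{|T_+|-m}. \tag{4}$$

Put $B=\max_kk^{-1}\sum_{-k<s\le k}|X_s|$, with $X_s=0$ outside the sample. Then $B=O_P(1)$: use Hypothesis 1(iii) for $k\le N$, and Markov's inequality for $k>N$.

Consider $R(M,T_+\setminus M)/m$. The part with $s\le2m$ equals

$$\{Q((0,2m])-Q((0,m])-Q((m,2m])\}/(2m),$$

which is negligible by Lemma 2.2.

For $s>2m$, the function $t\mapsto(s-t)^{-1}-s^{-1}$ is monotone on $M$, with values in $[0,2m/s^2]$. By summation by parts, replacing $(s-t)^{-1}$ by $s^{-1}$ in (2) changes $R/m$ by at most

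$$C\alpha_m\,m\sum_{s>2m}|X_s|s^{-2}\le CB\alpha_m.$$

The resulting sum $\sum_{2m<s\le\hat t_{j+1}}Z_s/s$ differs from $H_m^+$ by at most $CB$. It is multiplied by $A_m^+$, and $|A_m^+|\le\alpha_m$.

The same argument applies to $R(T_-,M)/m$. The part with $t>-m$ is negligible by Lemma 2.2. For $t=1-u$ with $u>m$, the function $s\mapsto u^{-1}-(s-t)^{-1}$ is monotone on $M$, with values in $[0,m/u^2]$. Up to negligible arrays, we obtain

$$x=F_++\frac2\pi\operatorname{Im}\big(\overline{A_m^+}H_m^-\big),\qquad y=F_+-\frac2\pi\operatorname{Im}\big(\overline{A_m^+}H_m^+\big).$$

Since $|H_m^\pm|\le CB\log(n/m)$, the last two terms of (4) are $O_P(1)(m/n)\log^2(n/m)$. This tends to $0$ uniformly for $m\le\bar n$. Substituting $x$ and $y$ in the other terms gives (3). □

## 3. Bounded errors of location

Let $\rho_\sigma$ be the image of $\nu_\sigma$ under the distance to $\lambda$ on the circle, and let $v_\sigma(x)=\rho_\sigma([0,1/x])$. We write $\rho=\rho_-+\rho_+$ and $v=v_-+v_+$, so that $v(x)\to0$ as $x\to\infty$. Since $\cos1>1/2$,

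$$v_\sigma(m)\le4E|A_m^\sigma|^2\le\frac4m\sum_{|u|<m}|\gamma_\sigma(u)|. \tag{5}$$

We shall use the following elementary bounds, valid for $0<r=|\omega|\le\pi$:

$$\Big|\sum_{u=1}^ke^{iu\omega}\Big|\le k\wedge\frac\pi r,\qquad\Big|\sum_{u=k+1}^N\frac{e^{iu\omega}}u\Big|\le\frac C{kr},\qquad\Big|\sum_{u=1}^k\frac{e^{iu\omega}-1}u\Big|\le kr. \tag{6}$$

Splitting the sum at $u=1/r$, they give

$$\sum_{u=1}^N\frac{e^{iu\omega}}u=\log(n\wedge r^{-1})+\psi_n(\omega),\qquad|\psi_n|\le C. \tag{7}$$

### 3.1. A sufficient condition

**Theorem 3.1.** *Under Hypothesis 1 and condition (1), $\hat t_j-t_j^*=O_P(1)$.*

**Remark.** Condition (1) is equivalent to $\int_1^\infty xv(e^x)\,dx<\infty$. By (5), it holds if $\gamma_\pm(u)=O(\log^{-b}u)$ with $b>2$. By Fubini's theorem, it holds for almost every $\lambda$, whatever the spectral measures are.

**Proof.** Let $a_l=2^{-l}\max_\sigma\max_{k\le2^l\wedge N}k|A_k^\sigma|$. Apply Lemma 2.1 with $p=2$ and $\eta_i^2=\int\min(1,\pi^24^{-i}r^{-2})\,d\rho$. The Cauchy–Schwarz inequality gives $Ea_l^2\le C\sum_{i\le l}2^{-(l-i)/2}\eta_i^2$. Hence $D^2=\sum_l(l+1)a_l^2$ satisfies

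$$ED^2\le C\sum_i(i+1)\eta_i^2\le C\int(1+\log^2r)\,\rho(dr)<\infty.$$

By (7) and (1), $H_0^\pm$ is bounded in $L^2$.

Let $2^{l-1}<m\le2^l$. Summation by parts on each dyadic block gives $|H_m^\pm-H_0^\pm|\le4\sum_{i\le l}a_i$. For all signs $\sigma,\sigma'$ we deduce that

$$|A_m^\sigma|\,|H_m^{\sigma'}|\le\frac{2D}{\sqrt{l+1}}\Big(|H_0^{\sigma'}|+4D\sqrt{1+\log(l+1)}\Big),$$

which is negligible. By (3), $G(k)<0$ for all $M\le|k|\le\bar n$, with probability arbitrarily close to $1$ when $M$ and $n$ are large. □

### 3.2. Gaussian segments

**Hypothesis 2.** Segments $j$ and $j+1$ are independent and Gaussian, $\nu_-$ and $\nu_+$ have no atoms, and $F_-,F_+>0$.

A stationary Gaussian sequence with an atomless spectrum is ergodic, so Hypothesis 1(iii) is automatic for these two segments.

Extend them to independent stationary sequences. The spectral representation gives $Z_u^\sigma=\int e^{i\sigma u\omega}\zeta^\sigma(d\omega)$, where $\zeta^\sigma$ is an orthogonal Gaussian measure with control measure $\nu_\sigma(\lambda+d\omega)$. Fix an integer $m_0\ge2$ with $1/m_0<\min(\lambda,\pi-\lambda)$. On $\{|\omega|\le1/m_0\}$, the measure $\zeta^\sigma$ is circularly symmetric and has independent increments. For $x\ge m_0$ define

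$$\ell_x(r)=\log^+\frac{n\wedge r^{-1}}x,\qquad W_x^\sigma=\zeta^\sigma(|\omega|\le1/x),\qquad\Lambda_x^\sigma=\int\ell_x(|\omega|)\,\zeta^\sigma(d\omega).$$

Thus $W^\sigma$ is a complex Brownian motion run with the clock $v_\sigma$. Let $V_\sigma(x)=\int\ell_x^2\,d\rho_\sigma$ and $V=V_-+V_+$. For $x\le n$,

$$\Lambda_x^\sigma=\int_x^nW_z^\sigma\frac{dz}z,\qquad V_\sigma(x)=2\int_{\log x}^{\log n}(z-\log x)\,v_\sigma(e^z)\,dz. \tag{8}$$

For $k<m_0$ we set $\Lambda_k^\sigma=\Lambda_{m_0}^\sigma$. Finally, let

$$d(m)=\int\min\{(mr)^2,(mr)^{-5/4}\}\,\rho(dr).$$

**Lemma 3.2.** *Under Hypotheses 1 and 2, for $m\ge m_0$:*

- *(i) $\|\sup_{x\ge m}|W_x^\sigma|\|_4^2\le Cv_\sigma(m)$ and $\|\sup_{x\ge m}|\Lambda_x^\sigma|\|_4^2\le CV_\sigma(m)$;*
- *(ii) $\|\max_{m\le k\le2m}|A_k^\sigma-W_k^\sigma|\|_4^2\le Cd(m)$;*
- *(iii) the expansion (3) remains true with $\Lambda^\pm$ in place of $H^\pm$.*

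**Proof.** (i) The first bound is Doob's inequality. The ratio $\ell_x/\ell_m$ is a non-increasing function of $r$ with values in $[0,1]$. Integration by parts therefore gives $|\Lambda_x^\sigma|\le\sup_r|\int_{|\omega|\le r}\ell_m\,d\zeta^\sigma|$, and Doob's inequality applies again.

(ii) Write $Z^\sigma=Z'+Z''$, where $Z'$ comes from the frequencies $|\omega|\le1/m$. For $u\le2m$ we have $E|Z_u'-W_m^\sigma|^2\le4d(m)$. The average of $Z'$ over $(0,k]$ differs from $W_m^\sigma$ by at most $m^{-1}\sum_{u\le2m}|Z_u'-W_m^\sigma|$, which satisfies the required bound. So does $\max_k|W_k^\sigma-W_m^\sigma|$, by Doob's inequality.

For $Z''$, use Lemma 2.1 with $p=4$, $2m\le2^l<4m$ and $\eta_i^2=C\int_{r>1/m}\min(1,4^{-i}r^{-2})\,d\rho$. By the Cauchy–Schwarz inequality, the square of the resulting bound is at most

$$C\sum_i(2^i/m)^{5/4}\eta_i^2\le C\int_{r>1/m}(mr)^{-5/4}\rho(dr).$$

(iii) Since $A^\sigma$ is negligible, it suffices to show that $\max_{k\le\bar n}|H_k^\sigma-\Lambda_k^\sigma|=O_P(1)$. Let $h_k=\sum_{u\le k}u^{-1}-\log k\in[0,1]$. For $k\ge m_0$, (6) and (7) give

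$$H_k^\sigma-\Lambda_k^\sigma=\int_{|\omega|\le1/k}\psi_n(\sigma\omega)\,d\zeta^\sigma-h_kW_k^\sigma+\int\chi_k\,d\zeta^\sigma,\qquad|\chi_k|\le C\min\Big(k|\omega|,\frac1{k|\omega|}\Big).$$

The first two terms are uniformly $O_P(1)$ by Doob's inequality. So is the third along $k=2^im_0$, since $\sum_i|\chi_{2^im_0}|^2\le C$. Between two such points, $H^\sigma$ varies by at most $2B$ and $\Lambda^\sigma$ by at most $\sup|W^\sigma|$. For $k<m_0$, $|H_k^\sigma-H_{m_0}^\sigma|\le CB$. □

In what follows, (3) is always used in the form given by (iii). We also note that

$$\sum_{i\ge0}d(2^im)\le C\int\min\{1,(mr)^{-5/4}\}\,d\rho\le C\{v(\sqrt m)+m^{-5/8}\}. \tag{9}$$

### 3.3. The converse

**Theorem 3.3.** *Under Hypotheses 1 and 2, if (1) fails, then $|\hat t_j-t_j^*|\to\infty$ in probability.*

**Proof.** By monotone convergence, $s^2=F_-^2V_-(m_0)+F_+^2V_+(m_0)\to\infty$. The variable $\xi_n=(F_-\Lambda_{m_0}^-+F_+\Lambda_{m_0}^+)/s$ is standard circular Gaussian. For fixed $t$ and any $x\ge m_0$,

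$$|E\xi_nX_t|\le\frac Cs\int\ell_{m_0}\,d\rho\le C\Big(\frac{\log x}s+\sqrt{v(x)}\Big).$$

Thus $\xi_n$ is asymptotically independent of any fixed finite set of observations. By (3), the finite-dimensional distributions of $\pi G/(4s)$ converge to those of

$$Y(\sigma k)=\sigma\sum_{u=1}^k\operatorname{Im}\big(\overline{Z_u^\sigma}\,\xi\big),\qquad k\ge0,$$

where $\xi$ is standard circular Gaussian and independent of $Z^\pm$. Comparing the maxima over $[-M,M]$ and $[-M',M']$, and letting $M'\to\infty$, we get

$$\limsup_nP(|\hat t_j|\le M)\le P(Y\text{ attains its supremum on }\mathbb Z).$$

It remains to show that, on each side, $Y_k=Y(\sigma k)$ almost surely does not attain its supremum. We use a recurrence argument in the spirit of Kesten (1975).

The increments of $(Y_k)$ are stationary, because the law of $\xi$ is invariant under rotations. The averages $Y_k/k$ converge almost surely by Birkhoff's theorem, and the limit is $0$ because $A_k^\sigma\to0$ in $L^2$. Also $P(Y_k=0)=0$ for $k\ge1$, since a non-zero atomless spectrum gives non-singular covariance matrices.

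The events $E_k=\{Y_m\le Y_k\text{ for all }m>k\}$ all have the same probability. Suppose it is positive. By Poincaré recurrence, almost surely on $E_0$ some $E_k$ with $k\ge1$ occurs, and then $\sup_{m\ge1}Y_m=\max_{1\le m\le k}Y_m<0$. Hence, for some $\varepsilon>0$, the event $\{\sup_{m\ge1}Y_m\le-\varepsilon\}$ has positive probability.

With positive probability, its translates occur along a set of times of positive density. From each of these times to the next, $Y$ decreases by at least $\varepsilon$. This contradicts $Y_k/k\to0$. □

## 4. Unbounded errors of location

### 4.1. The rate of convergence

**Hypothesis 3.** On some interval $(0,r_0]$, each $\rho_\sigma$ has a positive density $g_\sigma$, and $g_\sigma(r)\le Cg_\sigma(r')$ for $r'\le r$.

This covers spectral densities that are bounded above and away from zero near $\lambda$, as well as monotone poles at $\lambda$. We take $m_0\ge1/r_0$ and define

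$$\Psi_n(m)=\sum_{\sigma,\sigma'}\iint_{[0,1/m]^2}\big(\sigma\ell_m(r)-\sigma'\ell_m(r')\big)^2\rho_\sigma(dr)\,\rho_{\sigma'}(dr').$$

**Theorem 4.1.** *Assume Hypotheses 1–3, and let $m_n\to\infty$ be integers with $m_n=o(n)$. Then $\hat t_j-t_j^*=o_P(m_n)$ if and only if $\Psi_n(m_n)\to0$.*

For the proof we introduce

$$Y^*(m)=\max_{\sigma,\sigma'}\max_{m\le k\le\bar n}\big|\operatorname{Im}(\overline{A_k^\sigma}\Lambda_k^{\sigma'})\big|,\qquad Y_m^\sigma=\sigma\operatorname{Im}\big\{\overline{A_m^\sigma}(F_-\Lambda_m^-+F_+\Lambda_m^+)\big\}.$$

**Lemma 4.2.** *Under Hypotheses 1–3, for $m_0\le M\le m\le\bar n$,*

$$EY^*(M)^2\le C\frac mM\{\Psi_n(m)+v(M)^2\},\qquad V(m_0)\le Cm\{\Psi_n(m)+1\}, \tag{10}$$

$$\sum_\sigma E(Y_m^\sigma)^2\ge c\Psi_n(m)-Cv(m)^2,\qquad|EY_m^\sigma|\le Cv(m). \tag{11}$$

**Proof.** Let $\Theta(m)=\Psi_n(m)+v(m)^2$ and $d_0(m)=\int_{r\le1/m}(mr)^2d\rho$. Hypothesis 3 gives $g_\sigma(r)\le Cm\,d_0(m)$ for $1/m\le r\le r_0$. It follows that

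$$d_0(m)\ge c/m,\qquad d(m)\le Cd_0(m),\qquad\rho((1/m,1/M])\le C(m/M)\,d_0(m).$$

For $k\ge m$ we have $\ell_k=(\ell_m-\log(k/m))^+$. For $r\le1/k$, this gives

$$\ell_k(r')\le|\ell_m(r')-\ell_m(r)|+\log\frac1{kr}.$$

Square, multiply by $(kr)^2$, sum over the $k=2^im$ with $kr\le1$, and integrate over $[0,1/m]^2$. We obtain

$$\sum_{i\ge0}d_0(2^im)V(2^im)\le C\Theta(m). \tag{12}$$

Next, $0\le\ell_M-\ell_m\le\log(m/M)$, so that

$$\Psi_n(M)\le2\Psi_n(m)+4\rho((1/m,1/M])V(m)+8v(M)^2\log^2(m/M).$$

Together with (12), this yields

$$\Theta(M)\le C(m/M)\{\Psi_n(m)+v(M)^2\}. \tag{13}$$

The second bound in (10) follows from (12) at $m_0$ and (13).

Let $a$ be a bounded function on $I=\{|\omega|\le1/m\}$, and let $A'=\int_Ia\,d\zeta^\sigma$. Wick's formula for circular Gaussian variables gives

$$\operatorname{var}\operatorname{Im}(\overline{A'}\Lambda_m^\sigma)=\frac14\iint_{I^2}\big|\overline{a(\omega)}\,\ell_m(|\omega'|)-\ell_m(|\omega|)\,a(\omega')\big|^2, \tag{14}$$

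where both integrals are with respect to the control measure.

In view of (13), the first bound in (10) reduces to $EY^*(m)^2\le C\Theta(m)$. Write $A=W+(A-W)$. There are three contributions.

- (a) The terms containing $A-W$ are bounded on each block $[2^im,2^{i+1}m]$ by Lemma 3.2(i) and (ii). These bounds are summed by (12).
- (b) The terms $\operatorname{Im}(\overline{W_k^\sigma}\Lambda_k^{-\sigma})$ contribute at most $Cv_\sigma(m)V_{-\sigma}(m)\le C\Psi_n(m)$.
- (c) The process $\operatorname{Im}(\overline{W_k^\sigma}\Lambda_k^\sigma)$ is a reverse martingale. Indeed, $W_m^\sigma=W_k^\sigma+W'$ and $\Lambda_m^\sigma=\Lambda_k^\sigma+W_k^\sigma\log(k/m)+\Lambda'$. The pair $(W',\Lambda')$ is centred and independent of $\zeta^\sigma$ on $\{|\omega|\le1/k\}$, and $E\overline{W'}\Lambda'$ is real. Doob's inequality and (14) with $a=1$ bound this contribution by $\Psi_n(m)$.

We turn to (11). Let $a(\omega)=m^{-1}\sum_{u\le m}e^{i\sigma u\omega}$. On $I$ we have $|\operatorname{Im}a|\,\ell_m\le1$, which gives the bound on the mean.

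The two terms of $Y_m^\sigma$ are orthogonal, since the segments are independent and centred. By (5),

$$E\big(\operatorname{Im}(\overline{A_m^\sigma}\Lambda_m^{-\sigma})\big)^2=\tfrac12E|A_m^\sigma|^2\,V_{-\sigma}(m)\ge\tfrac18v_\sigma(m)V_{-\sigma}(m).$$

Summed over $\sigma$, this controls the terms of $\Psi_n(m)$ with $\sigma\ne\sigma'$.

For the other terms, write $A_m^\sigma=A'+A''+A'''$. The three parts come from the frequencies $\lambda+I$, from $-(\lambda+I)$, and from the rest of the circle. The variable $A'''$ is centred and independent of $\zeta^\sigma|_I$, while $A''$ is conjugate-linear in $\zeta^\sigma|_I$.

Multiplying $\zeta^\sigma|_I$ by $i$ preserves its law, fixes $\overline{A'}\Lambda_m^\sigma$ and changes the sign of $\overline{A''}\Lambda_m^\sigma$. The three contributions to $\operatorname{Im}(\overline{A_m^\sigma}\Lambda_m^\sigma)$ are therefore orthogonal, and its second moment is at least (14).

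On $I$, the function $q=\operatorname{Re}a$ satisfies $1/2\le q\le1$ and $1-q\le(m\omega)^2$, so $0\le\ell_m/q-\ell_m\le1$. Taking real parts, the modulus in (14) is at least

$$\tfrac14\big(|\ell_m(|\omega|)-\ell_m(|\omega'|)|-1\big)^+.$$

This proves (11). □

**Proof of Theorem 4.1.** Write $m=m_n$ and take $\bar n\ge m$.

Suppose that $\Psi_n(m)\to0$, and let $0<\varepsilon<1$. By (10), $Y^*(\lceil\varepsilon m\rceil)\to0$ in probability. By (3), with probability tending to $1$, $G(k)<0$ for all $\varepsilon m\le|k|\le\bar n$. Hence $\hat t_j=o_P(m)$.

Conversely, suppose that $s^2=\Psi_n(m)$ is bounded away from $0$ along a subsequence. We allow constants to depend on this bound. By (10) and (11), along a further subsequence and for one sign $\sigma$, we have $E(Y_m^\sigma)^2\asymp s^2$ and $EY_m^\sigma=o(s)$.

The variable $Y_m^\sigma$ is a quadratic form in four real Gaussian variables. It has the law of $\sum_{i\le4}\theta_i\mathcal N_i^2$, with independent standard normal $\mathcal N_i$, where $\sum\theta_i=o(s)$ and $\sum\theta_i^2\asymp s^2$. Thus $\max_i\theta_i\ge cs$ and $\max_i|\theta_i|\le Cs$. Consequently, for every fixed $x$, $P(Y_m^\sigma>xs)$ is bounded away from $0$.

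By (10), replacing $\hat F_\pm$ by $F_\pm$ in (3) costs $o_P(s)$. Taking $x$ large, we find $p>0$ such that

$$\liminf P(G(\sigma m)>sm)\ge p.$$

On the other hand, (3) gives

$$\max_{|k|\le\varepsilon m}|G(k)|\le O_P(1)\Big(\varepsilon m+\sqrt{V(m_0)}+\sum_{M=2^im_0\le\varepsilon m}MY^*(M)\Big),$$

where the factor $O_P(1)$ does not depend on $\varepsilon$. By (10), $\sqrt{V(m_0)}=o(sm)$, and the sum has $L^2$ norm at most $C\sqrt\varepsilon\,sm$.

For small $\varepsilon$, the maximum therefore exceeds $sm$ with limiting probability at most $p/2$. Along the subsequence, $\liminf P(|\hat t_j|>\varepsilon m)\ge p/2$. □

### 4.2. Logarithmically decaying covariances

Let $b>0$ and $0<r_0<\min(\lambda,\pi-\lambda,e^{-1-b})$. As an example, take independent Gaussian segments with spectral densities $c_if$, where $c_i>0$, $c_i\ne c_{i+1}$ and

$$f(\mu)=\frac b{2r\log^{1+b}(1/r)},\qquad r=\min\big(r_0,\big||\mu|-\lambda\big|\big). \tag{15}$$

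Hypotheses 1–3 hold, and $v_\sigma(m)=c_\sigma\log^{-b}m$ for large $m$. The covariances are $O(\log^{-b}u)$. Indeed, the frequencies within $1/u$ of $\pm\lambda$ have mass of this order, and integration by parts bounds the remaining contribution by $C\log^{-1-b}u$.

The example satisfies Hypotheses 5 and 6(i) of LL, because the fourth-order cumulants and the covariances between segments vanish.

**Theorem 4.3.** *Let $0<b\le2$, and let $m_n\to\infty$ be integers with $m_n=o(n)$. Consider the condition*

$$\begin{cases}(\log\log n)^{1/2}=o(\log m_n)&\text{if }b=2,\\ (\log n)^{(2-b)/b}=o(\log m_n)&\text{if }1<b<2,\\ \log(n/m_n)=o((\log n)^b)&\text{if }0<b\le1.\end{cases} \tag{16}$$

- *(i) Under Hypotheses 1 and 2, if $\gamma_\pm(u)=O(\log^{-b}u)$ and (16) holds, then $\hat t_j-t_j^*=o_P(m_n)$.*
- *(ii) In the example (15), $\hat t_j-t_j^*=o_P(m_n)$ only if (16) holds.*

**Proof.** Put $L=\log n$, $y=\log m$ and

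$$\Phi_n(m)=y^{-b}\int_y^L(x-y)x^{-b}dx.$$

For $b=2$ the integral equals $\log(L/y)-1+y/L$. For $b<2$ it is of order $L^{2-b}$ if $y\le L/2$, and of order $L^{-b}(L-y)^2$ otherwise. Hence (16) is equivalent to $\Phi_n(m_n)\to0$.

(i) By (5), $v(m)\le C\log^{-b}m$. Lemma 3.2, (8) and (9) then give

$$\sup_{k\ge m}|A_k^\sigma|\,\sup_{k\ge m}|\Lambda_k^{\sigma'}|=O_P\big(\Phi_n(m)^{1/2}\big).$$

Condition (16) is unchanged when $m_n$ is replaced by $\lceil\varepsilon m_n\rceil$, so the result follows from (3).

(ii) The terms with $\sigma\ne\sigma'$ give $\Psi_n(m)\ge v_-(m)V_+(m)\ge c\Phi_n(m)$. Apply Theorem 4.1. □

### 4.3. The limiting distribution

**Theorem 4.4.** *Assume Hypotheses 1 and 2. Suppose that $v_\sigma(m)\log^bm\to c_\sigma\ge0$, where $c_-+c_+>0$.*

*(i) Let $1<b\le2$ and $s_n^2=2(c_-F_-^2+c_+F_+^2)\int_1^{\log n}x^{1-b}dx$. Then*

$$\frac{\pi\delta^2}{2s_n}\big(\log^+|\hat t_j-t_j^*|\big)^{b/2}\xrightarrow{\mathcal L}\sqrt{2\mathcal E}\,\max\big(\sqrt{c_-}\,|\mathcal N_-|,\ \sqrt{c_+}\,|\mathcal N_+|\big),$$

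*where $\mathcal E$ is standard exponential, $\mathcal N_\pm$ are standard normal, and the three are independent.*

*(ii) Let $b=1$. Let $\beta_\pm$ be independent complex Brownian motions with $E|\beta_\pm(z)|^2=z$. For $0<x\le1$, set*

$$w_\sigma(x)=\sqrt{c_\sigma}\,\beta_\sigma(1/x),\qquad S(x)=\int_x^1(F_-w_-+F_+w_+),$$

$$\Gamma_\sigma(x)=-\delta^2+\frac{4\sigma}\pi\operatorname{Im}\big(\overline{w_\sigma(x)}S(x)\big).$$

*Then*

$$\frac{\log^+|\hat t_j-t_j^*|}{\log n}\xrightarrow{\mathcal L}U=\sup\{x:\max_\sigma\Gamma_\sigma(x)\ge0\}.$$

*Moreover, $0<U<1$ almost surely, and $P(U>x)>0$ for every $x<1$.*

**Remark.** If $c_-=0$, the limit in (i) is exponential with mean $\sqrt{c_+}$. In (ii), $U$ is not constant, so the exponent of the rate of convergence is itself random.

**Proof.** Define $s_n$ by the same formula when $b=1$. Let $y_n=s_n^{2/b}$ in case (i) and $y_n=\log n$ in case (ii). In both cases $y_n^b\asymp s_n^2$. Put $k_n(x)=[e^{xy_n}]\wedge\bar n$, fix a small $x_0>0$, and let $m=k_n(x_0)$.

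*Reduction to $W$.* For every $\varepsilon\in(0,1)$,

$$d(k)\le v(k^{1-\varepsilon})-v(k^{1+\varepsilon})+Ck^{-\varepsilon}.$$

Hence $d(k)=o(\log^{-b}k)$, and (9) gives $\sum_id(2^im)^2=o(\log^{-2b}m)$. Lemma 3.2 and (8) now yield

$$\sup_{k\ge m}|A_k^\sigma-W_k^\sigma|=o_P(s_n^{-1}),\qquad\sup_{x\ge m}|W_x^\sigma|=O_P(s_n^{-1}),\qquad\sup_k|\Lambda_k^\sigma|=O_P(s_n).$$

Write $\Lambda=F_-\Lambda^-+F_+\Lambda^+$. From (3), uniformly for $m\le k\le\bar n$,

$$\frac{G(\sigma k)}k=-\delta^2+\frac{4\sigma}\pi\operatorname{Im}\big(\overline{W_k^\sigma}\Lambda_k\big)+o_P(1). \tag{17}$$

We also have

$$\max_{1\le|k|\le\bar n}|G(k)/k|=O_P(s_n). \tag{18}$$

We next show that the two processes $x\mapsto G(\sigma k_n(x))/k_n(x)$ converge jointly in law, uniformly on $[x_0,\infty)$.

*The limit in case (i).* Choose $\kappa\in(2/b,2)$ and let $M=\exp(s_n^\kappa)$. By Lemma 3.2(i) and (8),

$$\sup_{x\ge M}|W_x^\sigma|=o_P(s_n^{-1}),\qquad\max_{m\le k\le M}|\Lambda_k-\Lambda_M|=O_P(s_n^{\kappa-1})=o_P(s_n),$$

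and $E|\Lambda_M|^2\sim s_n^2$. In (17) we may therefore replace $W_k^\sigma$ by $W_{k\wedge M}^\sigma-W_M^\sigma$, and $\Lambda_k$ by $\Lambda_M$.

These two increment processes are independent of each other and of $\Lambda_M$. Their variances at $k_n(x)$, multiplied by $s_n^2$, converge uniformly to $c_\sigma x^{-b}$. The limit is thus

$$\Gamma_\sigma(x)=-\delta^2+\frac2\pi\sqrt{2c_\sigma\mathcal E}\,B_\sigma(x^{-b}),$$

where $B_\pm$ are real standard Brownian motions, independent of each other and of $\mathcal E$.

Define $U$ from these processes as in (ii), with $x$ ranging over $(0,\infty)$. The Brownian hitting time of a level $h$ has the law of $h^2/\mathcal N^2$. Hence $\pi\delta^2U^{b/2}/2$ has the law stated in (i). Brownian motion exceeds a level immediately after hitting it, so almost surely

$$U=\sup\{x:\max_\sigma\Gamma_\sigma(x)>0\}. \tag{19}$$

*The limit in case (ii).* Here $v_\sigma(n^x)\log n\to c_\sigma/x$, uniformly on $[x_0,1]$. By Brownian scaling and (8), the processes $(\log n)^{1/2}W_{n^x}^\sigma$ and $(\log n)^{-1/2}\Lambda_{n^x}$ converge jointly to $w_\sigma$ and $S$. The limit of (17) is the stated $\Gamma_\sigma$, extended by $-\delta^2$ for $x\ge1$. In particular, $U<1$.

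Take a sign with $c_\sigma>0$. Almost surely, $S(0+)$ exists and is non-zero. By the planar law of the iterated logarithm, $w_\sigma(x)$ tends to infinity in every direction along suitable sequences $x\to0$. Hence $U>0$. For $x<1$, the pair $(w_\sigma(x),S(x))$ has a positive density on $\mathbb C^2$, so $P(U>x)>0$.

To prove (19), note that $1/U$ is a stopping time for $\beta_\pm$. For a sign with $\Gamma_\sigma(U)=0$, we must have $c_\sigma>0$ and $S(U)\ne0$. Since $S$ is continuously differentiable,

$$\Gamma_\sigma(U-h)=\frac{4\sigma}\pi\operatorname{Im}\Big\{\overline{\big(w_\sigma(U-h)-w_\sigma(U)\big)}\,S(U)\Big\}+O(h).$$

By the strong Markov property and the law of the iterated logarithm, this is positive for some arbitrarily small $h>0$.

*Convergence of the maximizer.* Let $U_n=y_n^{-1}\log^+|\hat t_j|$, and let $x>0$. Since $G(\hat t_j)\ge0$, the convergence just proved gives

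$$\limsup_nP(U_n>x)\le P\Big(\sup_{x'\ge x}\max_\sigma\Gamma_\sigma(x')\ge0\Big)=P(U\ge x).$$

For the reverse bound, let $\varepsilon,\eta>0$, with $x+\varepsilon<1$ in case (ii). Suppose that $G(\sigma k_n(x'))/k_n(x')>\eta$ for some $x'\ge x+\varepsilon$. Then $\max G\ge\eta[e^{(x+\varepsilon)y_n}]$.

By (18), the maximum of $G$ over $|k|\le e^{xy_n}$ is $O_P(s_ne^{xy_n})$. This is of smaller order, because $\log s_n=o(y_n)$. So $U_n>x$, except on an event of vanishing probability. Letting $\eta$ and $\varepsilon$ tend to $0$ and using (19), we get $\liminf_nP(U_n>x)\ge P(U>x)$. Therefore $U_n$ converges in law to $U$. □
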